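\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,esint}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cS}{\mathcal S}
\newcommand{\id}{\mathrm{id}}
\newcommand{\dn}{\partial_{\mathbf n}}
\DeclareMathOperator*{\osc}{osc}

\begin{document}

\title{Peaks and pointwise regularity for the critical drift-diffusion equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the steady equation $\Delta u+b\cdot\nabla u=0$ in dimension $n\ge2$. The drift $b$ is a divergence-free isotropic Gaussian field of critical scaling, with a smooth small-scale cutoff and arbitrary P\'eclet number. The gradient of the harmonic coordinates is known to resemble a geometric Brownian motion on $\mathbf{SL}(n)$. We determine its peaks, and find that they are lower than this picture predicts.

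Almost surely, the interior Lipschitz constant of the harmonic coordinates of a ball of large radius $L$ is
$\exp\big(\sqrt{\tfrac{n}{2(n+2)}\ln L\,\ln\ln L}+O(\sqrt{\ln L})\big)$.
We also compute the volume of the lower peaks, and the moments of order $(\ln L)^\beta$ for $0<\beta<1$. Their exponent is $1-\beta$ times that of the geometric Brownian motion. Finally, solutions obey a pointwise $C^\alpha$ estimate for every $\alpha<1$, uniformly in large $L$. Armstrong, Bou-Rabee and Kuusi had suspected that no such estimate holds.

The proofs combine the homogenization theorem of these authors with Gaussian isoperimetry and a deterministic analysis of large Cameron--Martin shifts.
\end{abstract}
\maketitle

\section{Introduction}

\noindent
Let $n\ge 2$. Consider the process $dX=b(X_t)dt+\sqrt2\,dW$ in $\mathbb R^n$, with generator
\[
\cL=\Delta+b\cdot\nabla=\nabla\cdot(\id+\Psi)\nabla,\qquad b_j=\textstyle\sum_i\partial_i\Psi_{ij},\qquad \Psi=\varepsilon\,\varrho*\Phi .
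\]
Here $\varepsilon>0$ is arbitrary, and $\varrho\in C_c^\infty(B_1)$ is radial and nonnegative with $\int\varrho=1$. The matrix $\Phi$ is skew-symmetric. Its entries above the diagonal are independent log-correlated Gaussian fields, defined modulo constants, with spectral density $(2\pi)^{-n}|k|^{-n}$. With $k':=k/|k|$ this gives
\begin{equation}\label{cov}
\E\, b(x)\otimes b(0)=\varepsilon^2\int\frac{dk}{(2\pi)^n}\,e^{ik\cdot x}\,\hat\varrho(k)^2\,|k|^{2-n}\,(\id-k'\otimes k').
\end{equation}
This is the ensemble of \cite{MOW25,KOW26}, with the sharp Fourier cutoff replaced by the smooth one of \cite{ABK24}. The harmonic coordinates $u_L:B_L\to\mathbb R^n$ are defined by
\[
\cL u_L=0\ \text{ in }B_L,\qquad u_L(x)=x\ \text{ on }\partial B_L .
\]
Thus $u_L(x)$ is the expected exit position of a particle started at $x$, and $|\nabla u_L|$ measures how much the flow separates the expected positions of two neighboring particles. Our main result finds the largest separation in a single realization of $b$. Set\footnote{Constants $C$ are deterministic. They depend on $n,\varepsilon,\varrho$ and on the fixed exponents $a,\alpha,\delta$ below. The same holds for the constants in $\lesssim$, $\sim$ and $O(\cdot)$.}
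\[
\Lambda(L):=\sqrt{\frac{n}{2(n+2)}\,\ln L\,\ln\ln L}.
\]

\begin{theorem}[Peaks]\label{thm:peaks}
Almost surely, for all sufficiently large $L$, every solution of $\cL u=0$ in $B_L$ satisfies
\begin{equation}\label{lip}
\sup_{B_{L/2}}|\nabla u|\le e^{\Lambda(L)+C\sqrt{\ln L}}\,\frac1L\osc_{B_L}u,
\end{equation}
and the harmonic coordinates satisfy
\begin{equation}\label{liplow}
\sup_{B_{L/2}}|\nabla u_L|\ge e^{\Lambda(L)-C\sqrt{\ln L}}.
\end{equation}
Moreover, for each $\theta\in(0,1)$, almost surely as $L\to\infty$,
\begin{equation}\label{spectrum}
\big|\{x\in B_{L/2}:|\nabla u_L(x)|\ge e^{\theta\Lambda(L)}\}\big|=L^{n(1-\theta^2)+o(1)}.
\end{equation}
\end{theorem}

\noindent
Note that $\Lambda$ depends neither on the P\'eclet number nor on the cutoff.

\medskip\noindent
Let us compare this with the known picture. The effective diffusivity at scale $L$ grows like $\sqrt{\ln L}$, see \cite{TV12,CHT22,CMOW22,ABK24}. For small $\varepsilon$, the gradient of the expected position is close in mean square to a geometric Brownian motion $F_\tau$ on $\mathbf{SL}(n)$, at time $\tau\approx\frac12\ln\ln L$ \cite{OW24,MOW25}. Kuzgun, Otto and Wagner \cite{KOW26} showed that for integer $p\geq1$
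\begin{equation}\label{gbm}
\ln\E|F_\tau|^{2p}=\Big(p+\frac{2p(p-1)}{n+2}\Big)\tau+O(p),
\end{equation}
as if $\ln|F_\tau|$ were Gaussian with variance $\frac{\tau}{n+2}$. They point out that a mean-square approximation cannot carry \eqref{gbm} over to the equation. The largest of $L^n$ independent Gaussians of this variance is about $\sqrt2\,\Lambda(L)$, which is too large by a factor $\sqrt2$. The next result locates the discrepancy.

\begin{theorem}[High moments]\label{thm:moments}
Let $a\in(0,\frac12)$. For $L\ge C$ and real $p$ with $(\ln L)^a\le p\le(\ln L)^{1-a}$,
\[
\ln\E\fint_{B_{L/2}}|\nabla u_L|^{2p}=\frac{p^2}{n+2}\ln\frac{\ln L}{p}+O\big(p^2\sqrt{\ln\ln L}\big).
\]
\end{theorem}

\noindent
For $p=(\ln L)^\beta$ this is asymptotic to $1-\beta$ times \eqref{gbm}. The reason is the maximum principle. The paths of $F$ that dominate \eqref{gbm} stretch at a rate of order $p/\ln r$ per unit of $\ln r$. But $\osc_{B_r}u$ is monotone in $r$, so $\frac1r\osc_{B_r}u$ cannot grow at a rate above one as $r$ decreases. Hence the scales $\ln r\lesssim p$ drop out. The peaks correspond to $\beta=\frac12$, where half of the variance is lost.

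\medskip\noindent
Armstrong, Bou-Rabee and Kuusi proved a large-scale H\"older estimate around a fixed point \cite[Theorem C]{ABK24}. It gives uniform continuity in $B_{L/2}$ only down to a mesoscopic scale. They write that they suspect a pointwise estimate to be false \cite[Section 1.3]{ABK24}. We show that it is true.

\begin{theorem}[Pointwise H\"older estimate]\label{thm:holder}
Let $\alpha\in(0,1)$. Almost surely, for all sufficiently large $L$, every solution of $\cL u=f$ in $B_L$ satisfies
\[
|u(x)-u(y)|\le C\Big(\frac{|x-y|}{L}\Big)^{\alpha}\Big(\osc_{B_L}u+\frac{L^2}{\sqrt{\ln L}}\|f\|_{L^\infty(B_L)}\Big)\qquad\text{for all }x,y\in B_{L/2}.
\]
\end{theorem}

\noindent
Statements about all of $B_{L/2}$ involve events of probability $L^{-n}$. The estimates of \cite{ABK24} only control events of probability $\exp(-(\ln L)^{\sigma})$ with $\sigma<1$. We bridge the gap with Borell's inequality \cite{Bor75}, so Gaussianity is essential here. We do not treat the time-dependent equation, nor moments of fixed order.

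\medskip\noindent
The closest work on higher moments is that of Armstrong and Zahedi \cite{AZ27}. For stream matrices with a small Hurst exponent $\gamma>0$, they obtain the exponents \eqref{gbm} to leading order in $\gamma$, for moments of order up to nearly $\gamma^{-1/2}$. In that range the log-normal law is valid. Its failure at high orders has long been expected in turbulence \cite[Section 8.6]{Fri95}.

Several of our tools are borrowed. As in \cite{AZ27}, we follow a slope and a remainder across scales, in the tradition of \cite{AL87}, and first-order errors have to cancel. Combining Borell's inequality with deterministic bounds on Cameron--Martin translates is an idea from rough path theory \cite{FO10,CLL13}. The lower bound in Theorem~\ref{thm:peaks} uses the truncated second moment method familiar from the random energy model \cite{Der81}.

\section{Strategy of Proof}

\noindent
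By Borell's inequality, outside an event of probability $e^{-M^2/2}$ the stream matrix is a typical one plus a shift $h$ of Cameron--Martin norm at most $M$. So we fix a typical $\Psi$ and study
\[
\cL_h:=\cL+v\cdot\nabla,\qquad v_j:=\textstyle\sum_i\partial_ih_{ij},
\]
for an arbitrary smooth skew-symmetric field $h$. The only input from homogenization theory is the following theorem. Put
\[
\lambda(r):=\sqrt{2c_*\ln r},\qquad c_*:=\varepsilon^2\,\frac{n-1}{n}\,\frac{|\mathbb S^{n-1}|}{(2\pi)^n},
\]
and fix $\delta\in(0,\frac1{100}]$.

\begin{theorem}[{\cite[Theorem B]{ABK24}}]\label{thm:abk}
There is a random variable $\mathcal R\ge2$ with $\PP(\mathcal R\ge r)\lesssim\exp(-(\ln r)^\delta/C)$ such that the following holds for all $r\ge\mathcal R$. If $\cL w=\lambda(r)f$ and $\Delta\bar w=f$ in $B_r$, and $w=\bar w=g$ on $\partial B_r$, then
\[
\|w-\bar w\|_{L^\infty(B_r)}\le C(\ln r)^{\delta-\frac12}\big(r\|\nabla g\|_{L^\infty(B_r)}+r^2\|f\|_{L^\infty(B_r)}\big).
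\]
\end{theorem}

\noindent
This is the cited theorem with exponents $\alpha=\frac12-\delta$ and $\beta=\delta$ in the notation used there. It applies to our ensemble after dividing $\cL$ by a constant, see \cite[(1.7) and Appendix A]{ABK24}. It also applies to the adjoint $\cL^*=\Delta-b\cdot\nabla$, which has the same law.

\medskip\noindent
We call a ball $B$ of radius $\rho$ \emph{good} if the conclusion of Theorem~\ref{thm:abk} holds in $B$ for both $\cL$ and $\cL^*$, and if\footnote{Underlined norms are taken with respect to normalized Lebesgue measure. We write $tB$ for the ball concentric with $B$ of $t$ times its radius.} $\|\Psi-\fint_B\Psi\|_{\underline L^{2n}(B)}\le\ln\rho$. The last condition fails with probability $\lesssim\rho^{-1/C}$, since the increments of $\Psi$ in $B$ are Gaussian with variance $\lesssim\ln\rho$.

We call a radius $r$ \emph{regular} if $\ell:=\ln r$ exceeds a large constant, and if all balls with radius $\rho\in2^{\mathbb N}\cap[re^{-\ln^2\ell},r]$ and center in $B_r\cap\frac{\rho}{100n}\mathbb Z^n$ are good. By stationarity and a union bound,
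\begin{equation}\label{regular}
\PP(r\text{ is not regular})\lesssim\exp(-\ell^\delta/C).
\end{equation}

\medskip\noindent
In the next three lemmas $r$ is regular, $\ell=\ln r$, $\lambda=\lambda(r)\sim\sqrt\ell$ and $\Theta:=10^5$. The first says that $\cL_hu=0$ implies $\lambda\Delta u+v\cdot\nabla u\approx0$ in a very weak sense. The main error term does not depend on $h$.

\begin{lemma}\label{lem:weak}
Let $D$ be a ball of radius $\rho\ge re^{-\ln^2\ell}$ with $\Theta D\subset B_r$, and let $\varphi\in C_c^\infty(D)$ satisfy $\rho^n\|\Delta\varphi\|_\infty\le1$. There is a signed measure $\mu_\varphi$ on $10D$, of total mass zero and total variation $\lesssim\ell^{\delta-1/2}$, with the following property. If $\|\nabla h\|_{L^n(\Theta D)}\le\kappa\lambda$ with $\kappa\le1$, and $\cL_hu=0$ in $\Theta D$, then
\[
\Big|\int u\Big(\Delta\varphi-\frac v\lambda\cdot\nabla\varphi\Big)-\int u\,d\mu_\varphi\Big|\lesssim\kappa\,\ell^{-1/5}\osc_{\Theta D}u .
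\]
\end{lemma}

\begin{lemma}\label{lem:harm}
Let $D\subset B_r$ be a ball of radius at least $re^{-\frac12\ln^2\ell}$. If $\|\nabla h\|_{L^n(D)}\le\kappa\lambda$ and $\cL_hu=0$ in $D$, then there is a harmonic function $\bar u$ in $\frac14D$ with
\[
\sup_{\frac14D}|u-\bar u|\lesssim(\kappa+\ell^{2\delta-1/2})\osc_Du .
\]
\end{lemma}

\noindent
The shifts that matter are large near the origin. The third lemma allows us to discard that part.

\begin{lemma}\label{lem:core}
There are constants $c_0,c_1\in(0,1)$ with the following property. Let $e^{-\frac12\ln^2\ell}\le\vartheta\le\frac1{10}$. Suppose that $\nabla h$ and $\nabla h'$ agree outside $B_{2\vartheta r}$, and that both have norm at most $c_0\lambda$ in $L^n(B_r\setminus B_{\vartheta r})$. If $\cL_hu=\cL_{h'}u'=0$ in a ball $B\supset B_r$, with the same smooth boundary values, then
$\sup_B|u-u'|\lesssim\vartheta^{c_1}\osc_Bu$.
\end{lemma}

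\noindent
We now follow the slope of a solution through the scales. Fix a radial $\psi\in C_c^\infty(B_{1/(10\Theta)})$ with $\hat\psi\ge0$ and $\int_0^\infty t\hat\psi(t)dt=1$. Define $\eta$ by $\hat\eta(k)=\int_{|k|}^\infty t\hat\psi(t)dt$. With the notation $\eta_\rho=\rho^{-n}\eta(\cdot/\rho)$ we have
\begin{equation}\label{eta}
\partial_\rho\eta_\rho=\rho\,\Delta\psi_\rho .
\end{equation}
The function $\eta$ is smooth and has integral one. Integrating \eqref{eta} over $(0,1)$ shows that it is supported in $B_{1/(10\Theta)}$.

Let $R\ge4n$ be an integer, to be fixed in Lemma~\ref{lem:step}, and put
\[
r_j:=R^j,\qquad\lambda_j:=\lambda(r_j),\qquad\Gamma_j:=\int_{r_{j-1}}^{r_j}\rho\,\psi_\rho\,d\rho,\qquad\text{so that}\quad\Delta\Gamma_j=\eta_{r_j}-\eta_{r_{j-1}}.
\]
The slope and the excess of $u$ at scale $r_j$ are
\[
P_j:=\nabla(u*\eta_{r_j})(0),\qquad E_j:=\frac1{r_j}\osc_{B_{r_j}}(u-P_j\cdot x).
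\]
For every $P$ we have $|P_j-P|\lesssim r_j^{-1}\osc_{B_{r_j}}(u-P\cdot x)$. Hence
\begin{equation}\label{equiv}
E_j\sim\frac1{r_j}\inf_P\osc_{B_{r_j}}(u-P\cdot x),\qquad|P_j|+E_j\sim\frac1{r_j}\osc_{B_{r_j}}u,
\end{equation}
with constants independent of $R$. The linear effect of $h$ on the slope is the matrix $H_j$ given by
\[
H_jP:=-\frac1{\lambda_j}\int(P\cdot v)\,\nabla\Gamma_j .
\]
We measure $h$ on the shells $S_0:=B_1$ and $S_i:=B_{r_i}\setminus B_{r_{i-1}}$. With $s:=c_1/20$, let
\[
m_j:=\sum_{i=0}^jR^{-s(j-i)}\|\nabla h\|_{L^n(S_i)},\qquad\kappa_j:=\frac{m_j}{\lambda_j}+\frac1j .
\]
H\"older's inequality on each shell gives
\begin{equation}\label{L1}
\int_{B_{\vartheta r_j}}|v|\lesssim\vartheta^{n-1-s}r_j^{n-1}m_j\quad\text{for }\vartheta\le1,\qquad\text{and so}\quad|H_j|\lesssim\kappa_j .
\end{equation}

\begin{lemma}\label{lem:step}
For a suitable constant $R$ the following holds. If $r_j$ is regular, there is a matrix $A_j$, depending only on $\Psi$, such that for every $h$ and every solution of $\cL_hu=0$ near $\overline{B_{r_j}}$,
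\begin{align*}
E_{j-1}&\le\tfrac14E_j+Cd_j(|P_j|+E_j),\\
|P_{j-1}-(\id+A_j+H_j)P_j|&\lesssim d_jE_j+(\kappa_j^{9/5}+j^{-1/10}\kappa_j)(|P_j|+E_j),
\end{align*}
where $d_j:=\kappa_j^{9/10}+j^{2\delta-1/2}$.
\end{lemma}

\noindent
Theorem~\ref{thm:abk} only gives $|A_j|\lesssim j^{\delta-1/2}$. Summed over the scales below $L$, this is $(\ln L)^{1/2+\delta}$, which exceeds $\Lambda(L)$. So we need cancellation. It comes from the fact that the averages of a gradient over nested cubes form a martingale.

\begin{lemma}\label{lem:cob}
Let $\cG(j_0)$ be the event that $r_j$ is regular for all $j\ge j_0$, and that there are matrices $\Pi_j$, $j\ge j_0$, with
\[
|\Pi_j-\id|\le Cj^{-\delta}\le\tfrac12,\qquad|\Pi_j-(\id+A_{j+1})\Pi_{j+1}|\le Cj^{8\delta-1}.
\]
If $C$ is large enough, then $1-\PP(\cG(j_0))\lesssim\exp(-j_0^\delta/C)$.
\end{lemma}

\noindent
On $\cG(j_0)$ we set
\[
\tilde P_j:=\Pi_j^{-1}P_j,\qquad Y_j:=(|\tilde P_j|^2+E_j^2)^{1/2},\qquad q_j:=\kappa_j^{9/5}+j^{-\delta}\kappa_j+j^{8\delta-1}.
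\]
We have $d_j^2\lesssim q_j$ and $|\Pi_{j-1}^{-1}H_j\Pi_j-H_j|\lesssim j^{-\delta}\kappa_j$. So for $j>j_0$, Lemma~\ref{lem:step} becomes
\begin{equation}\label{rec}
E_{j-1}\le\tfrac14E_j+C\sqrt{q_j}\,Y_j,\qquad|\tilde P_{j-1}-(\id+H_j)\tilde P_j|\lesssim\sqrt{q_j}\,E_j+q_jY_j .
\end{equation}
The matrices $A_j$ have disappeared. It remains to optimize over $h$.

\medskip\noindent
The Cameron--Martin space $\cH$ of $\Psi$ consists of the fields $h=\varepsilon\varrho*h_0$, modulo constants, with
$\|h\|_\cH^2=\sum_{i<j}\||\nabla|^{n/2}h_{0,ij}\|_{L^2}^2<\infty$. The variance found in \cite{KOW26} appears here as
\[
\sigma(t)^2:=\frac{\max\{\ln t,0\}}{2(n+2)}.
\]

\begin{lemma}\label{lem:cm}
Let $\|h\|_\cH\le M$. Then $\|\nabla h\|_\infty\lesssim M$ and $\sum_jm_j^2\lesssim M^2$. For $1\le j_0\le J$ and any vectors $|y_j|\le1$,
\[
\sum_{j_0<j\le J}y_j\cdot H_jy_j\le M\sigma(J/j_0).
\]
\end{lemma}

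\noindent
This leads to two matching tail estimates. In both, $a\in(0,\frac12)$ is fixed, $\delta:=a/100$, $N:=\ln L\ge C$, and $J$ is the largest integer with $r_J\le L/5$.

\begin{proposition}\label{prop:up}
Let $K_L$ be the supremum of $L\sup_{B_1}|\nabla u|$ over all solutions of $\cL u=0$ in $B_{L/4}$ with oscillation at most one. For $M\ge N^a$,
\[
\PP\big(\ln K_L>M\sigma(N/M)+CM\big)\le e^{-M^2/2}.
\]
\end{proposition}

\noindent
Below, a superscript $z$ means that $\Psi$ is replaced by $\Psi(z+\cdot)$.

\begin{proposition}\label{prop:low}
There are constants $c_2>0$ and $C$ with the following property. Let $N^a\le M\le N^{1-a}$, $j_0:=\lceil M\rceil$, $j_1:=\lfloor N/\ln N\rfloor$ and $\bar r:=r_{j_1}$. Let $\cS$ be the event that every $\mathbb R^n$-valued solution of $\cL V=0$ in $B_{L/4}$ with $|V-x|\le c_2L$ satisfies
\[
|(\nabla V*\eta_{r_{j_0}})(0)|\ge\exp\big(M\sigma(N/M)-CM\big).
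\]
There is a linear functional $\xi$ of $\Psi$ with $\E\xi^2=1$ such that the shift $h=\varepsilon\varrho*h_0:=M\,\E[\xi\Psi]$ satisfies
\[
\Psi+h\in\cS\qquad\text{for all }\Psi\in\cG(j_0).
\]
Moreover, for $|z|\ge\bar r$ and $0\le k\le n$,
\begin{equation}\label{decay}
|\E\xi\xi^z|\lesssim N^2\bar r^4|z|^{-4},\qquad|\nabla^kh_0(z)|\lesssim N^2\bar r^2|z|^{-2-k}.
\end{equation}
\end{proposition}

\section{Proofs}

\subsection{Proofs of Lemmas}

We begin with two observations. Let $r$ be regular, and let $D$ be a ball of radius $\rho\ge re^{-\ln^2\ell}$ with $10D\subset B_r$.

First, there is a good ball $B$, of radius in $[4\rho,8\rho)$, with
\begin{equation}\label{grid}
D\subset\tfrac12B,\qquad2D\subset B,\qquad \overline B\subset10D .
\end{equation}
The effective diffusivity of $B$ is $\lambda(1+O(\ell^{-1}\ln^2\ell))$. So we may apply Theorem~\ref{thm:abk} in $B$ with $\lambda$ in its place.

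Second, suppose that $\|\nabla h\|_{L^n(2D)}\le\lambda$. By \eqref{grid} and the Sobolev--Poincar\'e inequality, $\|\Psi+h-c\|_{\underline L^{2n}(2D)}\lesssim\ell$ for some constant skew matrix $c$. Let $w\ge0$ be a subsolution of $\cL_h$ in $2D$. Caccioppoli's inequality reads
$\int\zeta^2|\nabla w|^2\le4\int(1+|\Psi+h-c|)^2w^2|\nabla\zeta|^2$.
By H\"older's inequality, the right side is controlled by the norm of $w$ in $L^{2n/(n-1)}$. This exponent is at most $4$ and lies strictly below the Sobolev exponent. Moser's iteration therefore applies, and with $C_0=C_0(n)$ we get
\begin{equation}\label{crude}
\rho\|\nabla w\|_{\underline L^2(D)}\lesssim\ell\,\|w\|_{\underline L^4(2D)},\qquad\sup_Dw\lesssim\ell^{C_0}\|w\|_{\underline L^4(2D)}.
\end{equation}
The norm $\|\nabla h\|_{L^n}$ is scale invariant, so we may rescale freely.

\begin{proof}[Proof of Lemma~\ref{lem:weak}]
Rescale so that $\rho=1$ and $0\le u\le1$. We first bound $I_k:=\|\nabla u\|_{L^2(10^kD)}$. By \eqref{crude}, $I_4\lesssim\ell$.

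For $k\le3$, let $B$ be the good ball that \eqref{grid} associates with $10^kD$. Let $T$ solve $\cL^*T=-\lambda$ in $B$ with $T=0$ on $\partial B$. Then $T\ge0$, $\dn T\le0$ and $\int_{\partial B}|\dn T|=\lambda|B|$. Moreover $|T-\bar T|\lesssim\ell^{\delta-1/2}$, where $\Delta\bar T=-1$ with zero boundary values. In particular $T\gtrsim1$ on $\frac12B$.

We test $2|\nabla u|^2=\cL u^2+v\cdot\nabla u^2$ with $T$:
\[
2\int_BT|\nabla u|^2=-\lambda\int_Bu^2-\int_{\partial B}u^2\dn T-\int_Bu^2\,v\cdot\nabla\bar T+2\int_B(T-\bar T)\,u\,v\cdot\nabla u .
\]
Since $\|v\|_{L^2(B)}\lesssim\lambda\sim\ell^{1/2}$, this yields $I_k^2\lesssim\ell^{1/2}+\ell^\delta I_{k+1}$. Successively, $I_3\lesssim\ell^{1/2+\delta}$, $I_2\lesssim\ell^{1/4+\delta}$, and
\begin{equation}\label{energy}
I_1\lesssim\ell^{1/4}.
\end{equation}

Now take $k=0$. Let $w$ solve $\cL^*w=\lambda\Delta\varphi$ in $B$ with $w=0$ on $\partial B$, so that $|w-\varphi|\lesssim\ell^{\delta-1/2}$. Define $\mu_\varphi:=\lambda^{-1}\dn w\,dS$ on $\partial B$. Its total mass is $\int\Delta\varphi=0$. In $B\setminus\frac12B$ we have $\varphi=0$ and $\cL^*w=0$, so the maximum principle gives $|w|\lesssim\ell^{\delta-1/2}T$ there. Hence $|\dn w|\lesssim\ell^{\delta-1/2}|\dn T|$, which bounds the total variation of $\mu_\varphi$.

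Testing $\cL_hu=0$ with $w$ gives
\[
\int u\Big(\Delta\varphi-\frac v\lambda\cdot\nabla\varphi\Big)-\int u\,d\mu_\varphi=-\frac1\lambda\int_B(w-\varphi)\,v\cdot\nabla u .
\]
By \eqref{energy}, the right side is $O(\ell^{\delta-1/2}\kappa\,\ell^{1/4})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:harm}]
We may assume that $\kappa$ is small, $D=B_1$ and $\osc_Du=1$. Write
\[
\omega:=\ell^{\delta-1/2}+\kappa\ell^{-1/5},\quad\rho_0:=\ell^{-2C_0-4},\quad u^\rho:=u*\eta_\rho,\quad\mathsf o(B):=\inf_c\|u-c\|_{\underline L^4(B)}.
\]
Let $|x|\le\frac12$. By \eqref{crude}, $\|\nabla u\|_{\underline L^2(B_{3/\ell}(x))}\lesssim\ell^2$. Interpolating between $L^2$ and $L^\infty$, we get
\begin{equation}\label{moll}
\|u-u^{\rho_0}\|_{\underline L^4(B_{2/\ell}(x))}\lesssim(\rho_0\ell^2)^{1/2}=\ell^{-C_0-1}.
\end{equation}

Lemma~\ref{lem:weak} with $\varphi$ a multiple of $\eta(\cdot-x)$ gives $|\Delta u^1(x)|\lesssim\kappa\,\mathsf o(B_1)+\omega$. So the same bound holds for $|u^1-\bar u|$, where $\bar u$ is the harmonic extension of $u^1$ from $\partial B_{1/2}$. Next we use \eqref{eta} and Lemma~\ref{lem:weak} with $\varphi$ a multiple of $\rho^2\psi_\rho(\cdot-x)$ to bound $\rho\partial_\rho u^\rho(x)$. Integration in $\rho$ yields
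\begin{equation}\label{star}
|u^{\rho_0}-\bar u|(x)\lesssim\int_{\rho_0}^1d\rho\,\inf_c\fint_{B_{\rho/10}(x)}\frac{|v|}{\lambda}|u-c|+\kappa\,\mathsf o(B_1)+\omega\ln\ell .
\end{equation}

We use \eqref{star} twice. First take the same constant $c$ for all $x$ and $\rho$. The integral is then at most $C\int_{B_1}|x-y|^{1-n}\lambda^{-1}|v||u-c|\,dy$. The Hardy--Littlewood--Sobolev inequality from $L^{4n/(n+4)}$ to $L^4$, together with \eqref{moll}, gives
\[
\|u-\bar u\|_{L^4(B_{1/2})}\lesssim\kappa\,\mathsf o(B_1)+\omega\ln\ell .
\]
As $\bar u$ is harmonic, $\mathsf o(B_t)\lesssim(t+t^{-n}\kappa)\,\mathsf o(B_1)+t^{-n}\omega\ln\ell$ for $t\le\frac14$. We fix $t$ small and then require $\kappa$ to be small, to get $\mathsf o(B_t)\le t^{1/2}\mathsf o(B_1)+C\omega\ln\ell$. The argument applies equally to every sub-ball of radius at least $\rho_0/10$. By iteration,
\[
\mathsf o(B_{\rho/10}(x))\lesssim\rho^{1/2}+\omega\ln\ell\qquad\text{for }\rho_0\le\rho\le1 .
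\]
Now we return to \eqref{star}. Its integrand is at most $C\rho^{-1}\kappa\,\mathsf o(B_{\rho/10}(x))$. Hence
\[
\sup_{B_{1/2}}|u^{\rho_0}-\bar u|\lesssim\kappa+\omega\ln^2\ell\lesssim\kappa+\ell^{2\delta-1/2}.
\]

It remains to remove the mollification. Let $|x|\le\frac14$ and $c:=\sup_{B_{2/\ell}(x)}u^{\rho_0}$. On $B_{2/\ell}(x)$, the subsolution $(u-c)_+$ is at most $|u-u^{\rho_0}|$. So \eqref{crude} and \eqref{moll} give $u(x)\le c+C/\ell$. Since $|\nabla\bar u|\lesssim1$ in $B_{1/3}$, this is the claimed bound on $u-\bar u$ from above. The same argument applies to $-u$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:core}]
Let $4\vartheta r\le\rho\le r$, and normalize so that $0\le u\le1$ in $B_\rho$. Apply Lemma~\ref{lem:harm} in the balls $B_{\rho/4}(y)$ with $|y|=\rho/2$. Chaining Harnack's inequality for the harmonic approximations along the sphere, we obtain
\[
\sup_{\partial B_{\rho/2}}u\le C(n)\inf_{\partial B_{\rho/2}}u+C(c_0+\ell^{2\delta-1/2}).
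\]
If $c_0$ is small, then either this supremum is at most $\frac12$, or the infimum is at least $1/(4C(n))$. By the maximum principle, the oscillation drops by a fixed factor from $B_\rho$ to $B_{\rho/2}$. The same is true for $u'$. Iterating,
\[
\osc_{B_{2\vartheta r}}u+\osc_{B_{2\vartheta r}}u'\lesssim\vartheta^{c_1}\osc_Bu .
\]

The difference $w:=u-u'$ solves $\cL_hw=0$ in $B\setminus B_{2\vartheta r}$ and vanishes on $\partial B$. Integrating the equations for $u$ and $u'$ over $B$ gives $\int_{\partial B}\dn w=0$. By Hopf's lemma, $w$ cannot have a strict sign on $\partial B_{2\vartheta r}$, so it has a zero there. Thus $|w|\lesssim\vartheta^{c_1}\osc_Bu$ in $B_{2\vartheta r}$. The maximum principle extends this to $B$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Normalize $|P_j|+E_j=1$ and write $\kappa=\kappa_j$. If $\kappa$ is bounded below, both claims follow from \eqref{equiv} and \eqref{L1}, since the matrix $A_j$ defined below is bounded. So let $\kappa$ be small, and put $\vartheta:=\kappa^{2/c_1}\ge j^{-2/c_1}$. Then
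\[
\|\nabla h\|_{L^n(B_{r_j}\setminus B_{\vartheta r_j})}\le\vartheta^{-s}m_j\le\kappa^{9/10}\lambda_j .
\]
Let $h':=\zeta(h-c)$. Here the smooth cutoff $\zeta$ vanishes in $B_{\vartheta r_j}$ and equals one outside $B_{2\vartheta r_j}$, and $c$ is the mean of $h$ over the annulus in between. By Poincar\'e's inequality, $\|\nabla h'\|_{L^n(B_{r_j})}\lesssim\kappa^{9/10}\lambda_j$. Let $v'$ be the drift of $h'$, and let $u'$ solve $\cL_{h'}u'=0$ in $B_{r_j}$ with the boundary values of $u$. Lemma~\ref{lem:core} gives $|u-u'|\lesssim\kappa^2r_j$.

By Lemma~\ref{lem:harm} applied to $u'$, the function $u$ is within $Cd_jr_j$ of a harmonic function $\bar u$ in $B_{r_j/4}$. We expand $\bar u-P_j\cdot x$ to first order and use \eqref{equiv}. This gives $E_{j-1}\le C'R^{-1}E_j+Cd_j$ with $C'$ independent of $R$. We fix $R\ge4C'$, which proves the first claim.

For the second claim, note that $P_{j-1}-P_j=\int u\,\Delta\nabla\Gamma_j$. We apply Lemma~\ref{lem:weak} to $u'$, with $D=B_{r_j/(10\Theta)}$ and with $\varphi$ a multiple of $\partial_i\Gamma_j$. We obtain a vector-valued measure $\mu$, depending only on $\Psi$, of mass zero and total variation $\lesssim j^{\delta-1/2}/r_j$, such that
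\[
P_{j-1}-P_j=\frac1{\lambda_j}\int u'\,(v'\cdot\nabla)\nabla\Gamma_j+\int u'\,d\mu+O(\kappa^{9/10}j^{-1/5}+\kappa^2).
\]
Here $\kappa^{9/10}j^{-1/5}\le j^{-1/10}\kappa$, because $\kappa\ge1/j$. Both integrals vanish on constants. So replacing $u'$ by $P_j\cdot x$ in them costs $O(d_jE_j+\kappa^2)$.

The second integral then defines $A_j$ through $A_jP:=\int(P\cdot x)\,d\mu$. The first term becomes $-\lambda_j^{-1}\int(P_j\cdot v')\nabla\Gamma_j$. By \eqref{L1} and the bound on $\nabla h'$, it differs from $H_jP_j$ by $O(\vartheta^{n-1-s}\kappa)=O(\kappa^2)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cob}]
We may assume that $j_0$ is large. Cut $[j_0,\infty)$ into consecutive blocks $[j_-,j_+]$ of length $j_+-j_-=\lceil j_-^{1-8\delta}\rceil$. It suffices to construct the matrices on one block, with $\Pi_{j_\pm}=\id$, outside an event of probability $C\exp(-j_-^\delta/C)$.

Let $z$ be uniform in $[0,r_{j_+})^n$ and independent of $\Psi$. By stationarity we may carry out the construction for $\Psi(z+\cdot)$. Let $V$ be the harmonic coordinates of $B_{r_{j_++2}}$, and let $P_j$ and $E_j$ be the slope matrix and excess of $V$ about $z$. The columns of $P_j$ are the slopes of the components of $V$. Put $\omega:=j_-^{2\delta-1/2}$. By Theorem~\ref{thm:abk} and \eqref{regular}, we may assume that
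\[
|P_{j_++1}-\id|+E_{j_++1}\lesssim\omega,
\]
and that $r_{j_-},\dots,r_{j_++1}$ are regular for $\Psi(z+\cdot)$. Lemma~\ref{lem:step} with $h=0$ then shows:
\begin{equation}\label{aslong}
\text{if }|P_i-\id|\le1\text{ for all }j<i\le j_++1,\text{ then }E_j\le C_1\omega .
\end{equation}

Let $Q_j$ be the cube of the partition $r_j\mathbb Z^n+[0,r_j)^n$ that contains $z$, and let $G_j:=\fint_{Q_j}\nabla V$. For fixed $\Psi$, this is a martingale as $j$ decreases from $j_+$. Since $Q_j\subset B_{r_{j+1}}(z)$, the divergence theorem gives
\begin{equation}\label{children}
\Big|\fint_{Q}\nabla V-P_{j+1}\Big|+|P_j-P_{j+1}|\lesssim E_{j+1}
\end{equation}
whenever $Q$ is $Q_j$ or one of its $R^n$ children.

We stop the martingale at the first $j$ for which the average over \emph{some} child of $Q_j$ differs from $G_j$ by more than $C_2\omega$. This is a stopping time, and the stopped martingale has increments at most $C_2\omega$. As $(j_+-j_-)\omega^2\lesssim j_-^{-4\delta}$, Azuma's inequality shows that it stays within $j_-^{-\delta}$ of $G_{j_+}$ on the block, outside an event of probability $C\exp(-j_-^{2\delta}/C)$.

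Choose $C_2$ large compared with $C_1$. By \eqref{aslong}, \eqref{children} and downward induction on $j$, the martingale is then never stopped, and on the whole block
\[
|P_j-\id|\lesssim j^{-\delta},\qquad E_j\lesssim\omega .
\]
Lemma~\ref{lem:step} now gives $|P_{j-1}-(\id+A_j)P_j|\lesssim\omega^2$. The matrices
\[
\Pi_j:=P_j\Big(\frac{j-j_-}{j_+-j_-}P_{j_+}^{-1}+\frac{j_+-j}{j_+-j_-}P_{j_-}^{-1}\Big)
\]
have the required properties.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cm}]
Let $g:=|\nabla|^{n/2}h_0$. Then $\nabla h$ is the convolution of $g$ with a kernel bounded by $C(1+|x|)^{-n/2-1}$. This gives the $L^\infty$ bound. The map $g\mapsto\nabla h$ is also bounded from $L^2$ to $L^n$, by Sobolev's inequality. We use this for neighboring shells, and the kernel bound for the others, to get
\[
\|\nabla h\|_{L^n(S_j)}\lesssim\sum_iR^{-|i-j|}\|g\|_{L^2(S_i)}.
\]
Young's inequality for sequences yields $\sum_jm_j^2\lesssim M^2$.

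Now consider the linear functionals
\[
\xi_j(y):=-\frac1{\lambda_j}\int(y\cdot b)(y\cdot\nabla\Gamma_j).
\]
The sum $\sum_jy_j\cdot H_jy_j$ is the value of $\sum_j\xi_j(y_j)$ at $h$. So it is at most $M$ times the standard deviation of this Gaussian variable. We have $\hat\Gamma_j=\chi_j/|k|^2$, where
\[
\chi_j(k):=\hat\eta(r_{j-1}k)-\hat\eta(r_jk)\ge0,\qquad\sum_{j\in\mathbb Z}\chi_j=1,\qquad\int_0^\infty\chi_j\frac{d|k|}{|k|}=\ln R .
\]
By \eqref{cov},
\begin{equation}\label{var}
\E\Big(\sum_j\xi_j(y_j)\Big)^2=\varepsilon^2\int\frac{\hat\varrho^2\,dk}{(2\pi|k|)^n}\,\Big|\sum_j\frac{\chi_j}{\lambda_j}(y_j\cdot k')\big(y_j-(y_j\cdot k')k'\big)\Big|^2 .
\end{equation}
We apply Jensen's inequality with weights $\chi_j$, and use $|\hat\varrho|\le1$. The spherical average of $k_1'^2(1-k_1'^2)$ is $\frac{n-1}{n(n+2)}$. Hence \eqref{var} is at most
\[
\sum_{j_0<j\le J}\frac{c_*\ln R}{(n+2)\lambda_j^2}=\sum_{j_0<j\le J}\frac1{2(n+2)j}\le\sigma(J/j_0)^2.\qedhere
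\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:up}}

Choose constants $j_*$ and $C$ such that $\cG:=\cG(j_*)\cap\{\sup_{B_2}|b|\le C\}$ has probability at least $\frac12$. Borell's inequality \cite{Bor75} states that enlarging a set of Gaussian measure at least $\frac12$ by the Cameron--Martin ball of radius $M$ gives a set of inner measure at least $1-e^{-M^2/2}$. Thus
\begin{equation}\label{borell}
\PP_*\big(\cG+\{\|h\|_\cH\le M\}\big)\ge1-e^{-M^2/2}.
\end{equation}
So it suffices to bound $\nabla u$ when $\Psi\in\cG$, $\|h\|_\cH\le M$, and $\cL_hu=0$ in $B_{L/4}$ with oscillation at most one.

We claim that for $j_*<j\le J$, with $y_j:=\tilde P_j/Y_j$ (and $y_j:=0$ if $Y_j=0$),
\begin{equation}\label{lyap}
Y_{j-1}\lesssim Y_j\qquad\text{and}\qquad Y_{j-1}\le Y_j\exp(y_j\cdot H_jy_j+Cq_j).
\end{equation}
The first bound follows from \eqref{equiv}. It implies the second if $\kappa_j\ge1$, since then $1+|H_j|\lesssim q_j$. If $\kappa_j\le1$, then $|H_j|^2\lesssim q_j\lesssim1$, and squaring \eqref{rec} gives
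\[
Y_{j-1}^2\le|\tilde P_j|^2+2\tilde P_j\cdot H_j\tilde P_j+\tfrac18E_j^2+C\sqrt{q_j}E_jY_j+Cq_jY_j^2\le Y_j^2(1+2y_j\cdot H_jy_j+Cq_j).
\]
This proves \eqref{lyap}.

Let $j_0:=\min\{\lceil M\rceil,J\}$. We have $\kappa_j\lesssim m_j/\sqrt j+1/j$, and Young's inequality gives $(m_j^2/j)^{9/10}\le m_j^2/M+(M/j)^9$. With Lemma~\ref{lem:cm}, the Cauchy--Schwarz inequality and $J^{8\delta}\le M$, we find $\sum_{j_0<j\le J}q_j\lesssim M$. Since $Y_J\lesssim1/L$ and $J\le N$, \eqref{lyap} and Lemma~\ref{lem:cm} give
\[
L\,Y_{j_0}\le\exp\big(M\sigma(N/M)+CM\big).
\]
Below $r_{j_0}$ we only use that the oscillation is monotone. The drift is $O(M)$ in $B_2$, so the interior gradient estimate gives
\[
\sup_{B_1}|\nabla u|\lesssim M\osc_{B_2}u\lesssim MR^{j_0}Y_{j_0}\le e^{CM}Y_{j_0}.
\]
This completes the proof.\qed

\subsection{Proof of Proposition~\ref{prop:low}}

\emph{The shift.} Let $\cI:=\{j_0+1,\dots,j_1\}$ and $\xi_j:=\xi_j(e_1)$. Define $\xi:=\bar\sigma^{-1}\sum_{j\in\cI}\xi_j$, where by \eqref{var}
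\[
\bar\sigma^2=\frac{c_*}{n+2}\int_0^\infty\Big(\sum_{i\in\cI}\frac{\chi_i}{\lambda_i}\Big)^2\hat\varrho^2\,\frac{d|k|}{|k|}\le\sigma(j_1/j_0)^2 .
\]
For $r_j^{-1}\le|k|\le r_{j-1}^{-1}$ we have $\chi_i\lesssim R^{-|i-j|}$. If moreover $2j_0\le j\le j_1/2$, the integrand is therefore $\lambda_j^{-2}(1+O(1/j))$. So $\bar\sigma^2=\sigma(j_1/j_0)^2+O(1)$, which gives
\begin{equation}\label{sbar}
\bar\sigma=\sigma(N/M)+o(1)\sim\sqrt{\ln N}.
\end{equation}
Here and below, $o(\cdot)$ refers to $L\to\infty$ and is uniform in $M$ and $j$.

We have $\xi_j=\lambda_j^{-1}\sum_i\int\Psi_{i1}\,\partial_i\partial_1\Gamma_j$, and the covariance of $\Phi$ is a multiple of $\ln|x|$. By scaling,
\[
|\nabla^kh_0(x)|\lesssim\frac M{\bar\sigma}\sum_{i\in\cI}\frac{r_i^2}{\lambda_i(r_i+|x|)^{2+k}},\qquad|\E\xi_i\xi_j^z|\lesssim\frac{r_i^2r_j^2}{|z|^4}\quad(i,j\in\cI,\ |z|\ge\bar r).
\]
This proves \eqref{decay}. It also gives $m_j\lesssim\frac M{\bar\sigma}\sum_{i\in\cI}\lambda_i^{-1}R^{-s|i-j|}$. Hence, for $j>j_0$,
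\[
\frac{m_j}{\lambda_j}\lesssim\bar\kappa_j:=\frac M{\bar\sigma j}R^{-\frac s2(j-j_1)_+},\qquad q_j\lesssim\bar q_j:=\bar\kappa_j^{9/5}+j^{-\delta}\bar\kappa_j+j^{8\delta-1}.
\]
Both sequences decrease in $j$ and are $o(1)$, because $\bar\kappa_j\le1/\bar\sigma$. Using $N^{8\delta}=o(M/\bar\sigma)$, we also have
\begin{equation}\label{sums}
\sum_{j_0<j\le J}\bar q_j\lesssim M,\qquad\sum_{j_1<j\le J}\kappa_j\lesssim M,\qquad\bar q_j=o(\bar\kappa_j)\ \text{ for }j\in\cI .
\end{equation}

By \eqref{cov}, the matrix $H_j$ is a multiple of the spherical average of $k_1'\,k'\otimes(e_1-k_1'k')$. That is,
\[
H_j=t_j\operatorname{diag}\big(1,-\tfrac1{n-1},\dots,-\tfrac1{n-1}\big),\qquad t_j=M\,\E\xi\xi_j,\qquad\sum_{j\in\cI}t_j=M\bar\sigma .
\]
The $\xi_j$ are nonnegatively correlated, since $\chi_j\ge0$, and $\E\xi_j^2\gtrsim1/j$. Together with \eqref{L1}, this gives $t_j\sim\bar\kappa_j$ for $j\in\cI$.

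\medskip\noindent
\emph{The growth of the slope.} Let $\Psi\in\cG(j_0)$, and let $\cL_hV=0$ in $B_{L/4}$ with $|V-x|\le c_2L$. Consider $u=y\cdot V$ for a unit vector $y$. If $c_2$ is small, then $|\tilde P_J|\gtrsim1$ and $E_J\le|\tilde P_J|$. By \eqref{rec} and downward induction, the ratio $E_j/|\tilde P_j|$ stays at most one and satisfies
\[
\frac{E_{j-1}}{|\tilde P_{j-1}|}\le\frac12\frac{E_j}{|\tilde P_j|}+C\sqrt{\bar q_j},\qquad\text{so that}\qquad\frac{E_j}{|\tilde P_j|}\lesssim2^{j-J}+\sqrt{\bar q_j}.
\]
Inserting this in \eqref{rec} gives
\begin{equation}\label{lin}
|\tilde P_{j-1}-(\id+H_j)\tilde P_j|\lesssim(\bar q_j+2^{j-J}\sqrt{\bar q_j})\,|\tilde P_j| .
\end{equation}
By \eqref{sums} and \eqref{lin}, $|\tilde P_{j_1}|\ge e^{-CM}$ for every unit vector $y$. So the linear map $y\mapsto\tilde P_{j_1}$ is invertible. We choose $y$ such that $\tilde P_{j_1}$ is a positive multiple of $e_1$.

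For $j\in\cI$, the factor on the right of \eqref{lin} is $O(\bar q_j)=o(t_j)$. Split $\tilde P_j=(\tilde P_j^1,\tilde P_j')\in\mathbb R\times\mathbb R^{n-1}$. If $|\tilde P_j'|\le\tilde P_j^1$, then
\[
\tilde P_{j-1}^1\ge(1+t_j-C\bar q_j)\tilde P_j^1\ge(1+C\bar q_j)\tilde P_j^1\ge|\tilde P_{j-1}'| .
\]
So these inequalities hold throughout $\cI$. As $t_j^2\lesssim\bar q_j$, we conclude that $\ln\tilde P_{j_0}^1\ge M\bar\sigma-CM$. By \eqref{sbar}, $\Psi+h\in\cS$.\qed

\subsection{Proof of Theorem~\ref{thm:peaks}}\label{sec:peaks}

Take $a=\frac14$. We let $N$ run through the integers and apply both propositions with $e^N$ in place of $L$. This will cover all $L\in[e^N,e^{N+1}]$ at once. Note that
\begin{equation}\label{ML}
M\sigma(N/M)=\frac{M}{\sqrt{2nN}}\,\Lambda(L)+O(\sqrt N)\qquad\text{if }M\sim\sqrt N .
\end{equation}

\emph{Upper bounds.} Cover $B_{e^{N+1}}$ by $O(e^{nN})$ unit balls with centers $z$, and take $M=\sqrt{2nN}+1$. Then $e^{nN-M^2/2}$ is summable in $N$. By \eqref{borell} and the Borel--Cantelli lemma, almost surely for large $N$,
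\begin{equation}\label{all}
\Psi(z+\cdot)\in\cG+\{\|h\|_\cH\le\sqrt{2nN}+1\}\qquad\text{for all centers }z .
\end{equation}
So the bound of Proposition~\ref{prop:up} holds at every center. With \eqref{ML}, this is \eqref{lip}.

Next take $M=\theta'\sqrt{2nN}$ with $0<\theta'<\theta$. The expected number of centers at which the bound of Proposition~\ref{prop:up} fails is $O(e^{nN(1-\theta'^2)})$. By Markov's inequality and Borel--Cantelli, the actual number is eventually at most $N^2$ times as large. The unit balls around these centers cover the set in \eqref{spectrum}. Letting $\theta'\uparrow\theta$ gives the upper bound in \eqref{spectrum}.

\medskip\noindent
\emph{Lower bounds.} Call the points of $\bar r^2\mathbb Z^n\cap B_{e^N/4}$ \emph{sites}. There are at least $\exp(nN-CN/\ln N)$ of them. For a site $z$, put
\[
Z_z:=e^{M\xi^z-M^2/2}\,\mathbf 1_{\cS^z}\,\mathbf 1_{\{\xi^z\le M+\ln N\}}.
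\]
The exponential factor is the Cameron--Martin density of the shift by $h(\cdot-z)$. So Proposition~\ref{prop:low} and Lemma~\ref{lem:cob} give $1-CN^{-4}\le\E Z_z\le1$. The truncation gives $\E Z_z^2\le e^{M^2/2+M\ln N}$. For $z\ne z'$, \eqref{decay} gives
\[
\E Z_zZ_{z'}\le\exp(M^2\E\xi^z\xi^{z'})\le1+N^{-4}.
\]
Let $Z$ be the sum of the $Z_z$ over any set of at least $e^{M^2/2+2M\ln N}$ sites. Then
\begin{equation}\label{second}
\PP(\cS^z\text{ holds at some site of the set})\ge\frac{(\E Z)^2}{\E Z^2}\ge1-CN^{-4}.
\end{equation}
By Theorem~\ref{thm:abk}, almost surely $\sup|u_L-x|=o(L)$. So for large $L$ we may take $V=u_L(z+\cdot)-z$ on the event $\cS^z$, and obtain
\begin{equation}\label{peak}
\fint_{B_{r_{j_0}}(z)}|\nabla u_L|\ge\exp\big(M\sigma(N/M)-CM\big).
\end{equation}
These balls are disjoint and lie in $B_{L/2}$.

For $M=\sqrt{2nN}(1-C_3/\ln N)$ with $C_3$ large, \eqref{second} applies to the set of all sites. Borel--Cantelli, \eqref{peak} and \eqref{ML} then give \eqref{liplow}.

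For $M=\theta'\sqrt{2nN}$ with $\theta<\theta'<1$, we can form $L^{n(1-\theta'^2)-o(1)}$ disjoint sets of sites to which \eqref{second} applies. By Markov's inequality and Borel--Cantelli, eventually at least half of them contain a site satisfying \eqref{peak}. The right side of \eqref{peak} exceeds $2e^{\theta\Lambda(L)}$, while $|\nabla u_L|\le L^{o(1)}$ in $B_{L/2}$ by \eqref{lip}. So each such ball contributes volume at least $L^{-o(1)}$ to the set in \eqref{spectrum}. Letting $\theta'\downarrow\theta$ finishes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:moments}}

Let $N=\ln L$ and $\sigma_p:=\sigma(N/p)\sim\sqrt{\ln N}$. We have to show that the logarithm of the moment is $2p^2\sigma_p^2+O(p^2\sigma_p)$. We use both propositions with $a/2$ in place of $a$.

For $x\in B_{L/2}$ we have $|\nabla u_L(x)|\lesssim K_L^x$. By Proposition~\ref{prop:up}, $\PP(\ln K_L>(\sigma_p+C)M)\le e^{-M^2/2}$ for all $M\ge p$. Integrating this tail gives $\ln\E K_L^{2p}\le2p^2(\sigma_p+C)^2$ with a larger $C$. This is the upper bound.

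For the lower bound, take $M=2p\sigma_p$ in Proposition~\ref{prop:low}, and let $z\in B_{L/4}$. Let $\mathcal T$ be the event that $|u_L-x|\le c_2L$ in $B_L$. We claim that $\Psi+h(\cdot-z)\in\mathcal T$ with probability $1-o(1)$.

Let $h':=\varepsilon\varrho*(\zeta h_0)$, where $\zeta$ is a smooth cutoff between $B_{\sqrt L}$ and $B_{2\sqrt L}$. By \eqref{decay} and interpolation, $\|h-h'\|_\cH\lesssim N^2\bar r^2/L=o(1)$. So the laws of the two shifted fields differ by $o(1)$ in total variation, and we may replace $h$ by $h'$. With probability $1-o(1)$, the unshifted field has $\sup|u_L-x|=o(L)$, and $r_J$ is regular for $\Psi(z+\cdot)$. We then apply Lemma~\ref{lem:core} about $z$ to the shifts $0$ and $h'$, with $r=r_J$ and $\vartheta=1/N$. It shows that $h'$ changes $u_L$ by $O(N^{-c_1}L)$. This proves the claim.

By the Cameron--Martin formula, Proposition~\ref{prop:low} and Lemma~\ref{lem:cob},
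\[
\PP(\cS^z\cap\mathcal T)\ge e^{-M^2/2-M}\,\PP\big(\Psi+h(\cdot-z)\in\cS^z\cap\mathcal T,\ \xi^z\le1\big)\ge\tfrac12e^{-M^2/2-M}.
\]
Young's convolution inequality now gives
\[
C^p\,\E\fint_{B_{L/2}}|\nabla u_L|^{2p}\ge\E\fint_{B_{L/4}}|\nabla u_L*\eta_{r_{j_0}}|^{2p}\ge\tfrac12\exp\Big(2pM\big(\sigma(N/M)-C\big)-\frac{M^2}2-M\Big).
\]
Since $\sigma(N/M)=\sigma_p+o(1)$, the exponent is $2p^2\sigma_p^2-O(p^2\sigma_p)$.\qed

\subsection{Proof of Theorem~\ref{thm:holder}}

We keep the notation of Section~\ref{sec:peaks}. Almost surely, for large $N$, \eqref{all} holds and the radius $e^{N+3}$ is regular. Normalize the last bracket in the theorem to one. Fix $\alpha'\in(\alpha,1)$ and a center $z\in B_{L/2+1}$. The balls $B_{r_j}$ below are centered at $z$.

We first consider the homogeneous equation, using the decomposition \eqref{all}. Call $j>j_*$ exceptional if $|H_j|+Cq_j>(1-\alpha')\ln R$, with $C$ from \eqref{lyap}. Such an index satisfies $j\lesssim1$ or $m_j^2\gtrsim j$. Let $\nu_j$ be the number of exceptional indices above $j$. Since $\sum m_j^2\lesssim N$,
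\begin{equation}\label{count}
\nu_j\lesssim1\quad\text{for }j\ge J/2,\qquad\nu_j\lesssim\sqrt N\quad\text{for all }j .
\end{equation}
We use the first bound in \eqref{lyap} at exceptional indices and the second at the others. For every solution of $\cL w=0$ in $B_{r_i}$ and $j_*\le j\le i\le J$, this gives
\begin{equation}\label{decayosc}
\osc_{B_{r_j}}w\lesssim e^{C\nu_j}(r_j/r_i)^{\alpha'}\osc_{B_{r_i}}w .
\end{equation}

Let $w_i$ solve $\cL w_i=0$ in $B_{r_i}$ with the boundary values of $u$. We claim that $|u-w_i|\lesssim r_i/L$. If $r_i\le L/N$, this follows from the bound $|u-w_i|\lesssim r_i^2\|f\|_\infty$, which holds for any divergence-free drift by Stampacchia's truncation argument. If $r_i\ge L/N$, then by \eqref{grid} the ball lies in a good ball of comparable radius. There we compare with the solution of $\cL T=-\|f\|_\infty$ with zero boundary values, and get $|u-w_i|\lesssim r_i^2\|f\|_\infty/\sqrt N\lesssim r_i/L$.

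In $B_{r_j}$ we write $u=(u-w_j)+\sum_{j\le i<J}(w_i-w_{i+1})+w_J$. By \eqref{decayosc},
\[
\osc_{B_{r_j}}u\lesssim e^{C\nu_j}\sum_{j\le i\le J}\Big(\frac{r_j}{r_i}\Big)^{\alpha'}\frac{r_i}L\lesssim e^{C\nu_j}\Big(\frac{r_j}L\Big)^{\alpha'}.
\]
By \eqref{count}, this is $O((r_j/L)^\alpha)$, because for $j\le J/2$ the factor $(r_j/L)^{\alpha'-\alpha}$ absorbs $e^{C\sqrt N}$. This proves the theorem for $|x-y|\ge1$.

Finally, the case $j=j_*$ and the interior gradient estimate, with a drift of size $O(\sqrt N)$, give $\sup_{B_1(z)}|\nabla u|\le e^{C\sqrt N}L^{-\alpha'}\lesssim L^{-\alpha}$. This covers $|x-y|\le1$.\qed

\end{document}
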